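# Adaptive estimators for heteroscedastic regression models whose noise level depends on the slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equidistant Gaussian regression with Hölder smoothness $1<\beta\le2$, when the noise variance depends on the slope of the regression function through an unknown invertible link of smoothness $\gamma\ge1$. We find the minimax exponent for the $L_2$ loss and attain it adaptively over compact ranges of $(\beta,\gamma)$. It exceeds the classical exponent $\beta/(2\beta+1)$ unless $(\beta,\gamma)=(2,1)$, and tends to $\min(\beta/3,1/2)$ as $\gamma\to\infty$. At a given point, for Lipschitz links whose sensitivity to the slope is at least $\kappa\in[0;1]$, the price of adaptation to $\beta$ is of exact order $\min(\ln(e/\kappa),\ln n)$. Lepskii's logarithm thus disappears for every fixed $\kappa>0$. If such a $\kappa$ and the radius of the class are known, there are honest confidence intervals which adapt to every $\beta\in[6/5;2]$, and $6/5$ cannot be lowered.

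*MSC:* primary 62G08; secondary 62G15, 62G20

*Keywords:* Adaptive estimation; Confidence interval; Heteroscedastic regression; Minimax; Unknown link

## 1 Introduction

Three limits are classical for regression with constant noise level and Hölder smoothness $\beta$. The $L_2$ error cannot decrease faster than $n^{-\beta/(2\beta+1)}$ (see [16]). At a given point, ignorance of $\beta$ replaces $n$ by $n/\ln n$ (see [10], [1], [12]). The length of an honest confidence interval cannot adapt to $\beta$ (see [13]), unless some functions are removed from the class, as in [15]. Studies of heteroscedastic or non-Gaussian noise such as [4]–[7] and [20] lead to other constants with the usual rates.

We consider the model of Brua [2], [3]:
$$y_k=S(x_k)+g(x_k,S)\xi_k,\qquad x_k=k/n,\quad k=1,\dots,n. \tag{1}$$
The $\xi_k$ are independent standard Gaussian variables and $g$ is an unknown positive functional on $[0;1]\times C^1([0;1])$. In [2] an adaptive estimator of $S(z_0)$ with rate $(\ln n/n)^{\beta/(2\beta+1)}$ is built. The Fréchet derivative of $g$ is assumed there to be bounded for the uniform norm, which prevents $g(x,S)$ from depending on $S'(x)$. Such a dependence arises when a position is read by a device whose accuracy varies with the velocity.

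We show that all three limits then change, even though the form of the dependence is unknown. Let $1<\beta\le2$. Under the assumptions of section 2 the results are as follows.

- Suppose that $S'(x)$ is an unknown function of $(x,S(x),g^2(x,S))$ of smoothness $\gamma\ge1$. Then the minimax $L_2$ rate is $n^{-(1+\mu)/3}$, where $\alpha=\beta-1$ and
$$\mu=\min(\mu_1,\mu_2,\mu_3),\qquad \mu_1=\frac{\gamma}{2\gamma+6-3\alpha},\quad \mu_2=\alpha,\quad \mu_3=\frac{\alpha\gamma}{2\alpha+1}. \tag{2}$$
Our bounds match up to constants, except in part of the corner $\beta<6/5$, $\gamma<7/5$, where they differ by a logarithmic factor.
- If the variance is Lipschitz in the position and the slope, with sensitivity at least $\kappa$ to the slope, the adaptive rate at a point is $(\Lambda/n)^{\beta/(2\beta+1)}$ with $\Lambda=\min(\ln(e/\kappa),\ln n)$.
- For a known fixed $\kappa>0$, intervals which are honest for smoothness $\beta_*$ have optimal length of order $n^{-\beta/(2\beta+1)}+n^{-\beta_*/3}$ at smoothness $\beta\ge\beta_*$.

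The closest earlier work is that of Hall and Yatchew [9], who obtain the rate $n^{-1/2}$ when $S$ and $S'$ are both measured. Uncalibrated side information on the values of $S$ is used in [19]. In (1) there is no additional sample. The slope acts only on the size of the errors, through a link which is itself nonparametric. To our knowledge the rates above are new. We work on ordinary Hölder balls, not on the weak Hölder classes of [2], and we do not seek exact constants.

Section 2 defines the classes and the risks. Section 3 constructs the procedures and bounds their risks. Section 4 gives the lower bounds. Four lemmas are collected in appendix A.

## 2 Statement of the problem

Fix known numbers $M\ge4$, $\beta_*\in\,]1;2[$, $\gamma^*\ge1$ and $z_0\in\,]0;1[$. The parameters $\beta=1+\alpha\in[\beta_*;2]$ and $\gamma\in[1;\gamma^*]$ are unknown, and $\alpha_*=\beta_*-1$. We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_2$ for the norm of $L_2[0;1]$. Set
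$$\mathcal H(\beta)=\{S\in C^1([0;1]):\ \|S\|\le M,\ \|S'\|\le M,\ |S'(x)-S'(t)|\le M|x-t|^\alpha\ \ \forall x,t\}.$$
The law of the data depends on $g$ only through $u(x)=g^2(x,S)$, so we take the pair $(S,u)$ as parameter.

For $\kappa\in[0;1]$, let $\Theta(\beta,\kappa)$ be the set of pairs with $S\in\mathcal H(\beta)$, $0<u\le M$ and, for all $x,t$,
$$\kappa|S'(x)-S'(t)|-M|x-t|\le|u(x)-u(t)|\le M|S'(x)-S'(t)|+M|x-t|. \tag{3}$$
The class with $\kappa=0$ contains the homoscedastic model. With $\Lambda=\min(\ln(e/\kappa),\ln n)$, the risk of an estimator $\tilde S$ of $S(z_0)$ is
$$\mathcal R_{n,\kappa}(\tilde S)=\sup_{\beta\in[\beta_*;2]}\ \sup_{\Theta(\beta,\kappa)}\Big(\frac n\Lambda\Big)^{\beta/(2\beta+1)}\mathbb E|\tilde S-S(z_0)|.$$

For the $L_2$ loss we also specify the smoothness of the link. Put $m_\gamma=\lceil\gamma\rceil-1$. Let $\mathcal F(\gamma)$ consist of the functions on $[0;1]\times[-M;M]\times[0;M]$ whose partial derivatives of orders $0,\dots,m_\gamma$ are bounded by $M$, those of order $m_\gamma$ being $(\gamma-m_\gamma)$-Hölder with constant $M$ for the $\ell_1$ distance. Let $\Xi(\beta,\gamma)$ be the set of pairs in $\Theta(\beta,0)$ such that
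$$S'(x)=F(x,S(x),u(x)),\quad x\in[0;1],\qquad\text{for some }F\in\mathcal F(\gamma). \tag{4}$$
The function $F$ is unknown and may vary with the pair.

For example, let
$$g^2(x,S)=G(x,S(x),S'(x))+c_0\int_0^1S^2(t)\,dt,$$
where $c_0\ge0$, $G$ is smooth and positive, and the derivative of $G$ in its last variable does not vanish. By the inverse function theorem, when $S$ ranges over a Hölder ball the pairs lie in $\Xi(\beta,\gamma)\cap\Theta(\beta,\kappa)$ for some $M$ and $\kappa>0$. Notice that our assumptions give no extra smoothness to $S$: every $S\in\mathcal H(\beta)$ with $\|S'\|\le1/2$ occurs in both classes, with $u=1+S'$.

To compare (2) with the classical exponent, write $\beta/(2\beta+1)=(1+\mu_0)/3$, where $\mu_0=\alpha/(2\alpha+3)$. Clearly $\mu_2,\mu_3>\mu_0$. Moreover $\mu_1\ge1/(8-3\alpha)\ge\mu_0$, the last inequality being $3(1-\alpha)^2\ge0$. Hence $\mu>\mu_0$ unless $(\beta,\gamma)=(2,1)$. For $\beta=3/2$, the exponent $3/8$ becomes $3/7$ when $\gamma=3$ and tends to $1/2$ as $\gamma\to\infty$.

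Unless stated otherwise, the positive constants $c,C$ depend only on $M,\beta_*,\gamma^*,z_0$, and $n$ is large in terms of these numbers.

## 3 Upper bounds

We first split the sample. Let $m=m_{\gamma^*}$, $q=2(m+3)$, $N=\lfloor n/q\rfloor$ and $t_i=iq/n$. For $1\le i\le N$, $1\le j\le m+3$ and $k=(i-1)q+2j-1$, set
$$Y_{ij}=y_k,\qquad W_{ij}=\tfrac12(y_{k+1}-y_k)^2.$$
Such differences are usual in variance estimation (see [18]). We call $(Y_{ij},W_{ij})_{i\le N}$ sample $j$. The couples $(Y_{ij},W_{ij})$ are independent and have bounded moments of every order. By (3), $u$ is $\alpha$-Hölder with constant $C$, so
$$|\mathbb EY_{ij}-S(t_i)|\le C/n,\qquad|\mathbb EW_{ij}-u(t_i)|\le Cn^{-\alpha}. \tag{5}$$
We also have
$$\Big|S(t_i)-S(t_{i-1})-\frac qnS'(t_i)\Big|\le Cn^{-1-\alpha}. \tag{6}$$

### 3.1 The $L_2$ loss

By (4), $S$ is a primitive of a smooth function evaluated along the rough curve $x\mapsto(x,S(x),u(x))$. This curve meets at most $C\ell^{\alpha-2}$ cubes of side $\ell$, and $F$ is nearly polynomial on each. We estimate the primitives of the local monomials and use them as regressors.

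Let $\mathcal D=\{2^{-j}:j\ge0\}\cap[1/N;1]$. For $b\in\mathcal D$ fix a partition $\Pi_b$ of $\{1,\dots,N\}$ into runs of consecutive indices with lengths between $Nb$ and $4Nb$. For each $(b,\ell,h)\in\mathcal D^3$ proceed as follows.

1. Let $\hat u_i$ be the average of the $W_{l1}$ over the run of $\Pi_b$ containing $i$. Put two indices $i,i'$ in the same *cell* if they lie in the same run of $\Pi_\ell$ and $\lfloor\hat u_i/\ell\rfloor=\lfloor\hat u_{i'}/\ell\rfloor$.

2. For each cell $A$ and each triple $\mathbf a=(a_0,a_1,a_2)$ of nonnegative integers with sum at most $m$, define
$$X_i^{\mathbf a}=t_i^{a_0}\prod_{j=1}^{a_1}Y_{i,3+j}\prod_{j=1}^{a_2}W_{i,3+a_1+j},\qquad \Phi_i^{A,\mathbf a}=\frac qn\sum_{l\le i,\ l\in A}X_l^{\mathbf a}.$$

3. Let $\mathcal E_{b,\ell,h}\subset\mathbb R^N$ be spanned by the vectors $\Phi^{A,\mathbf a}$ and the indicators of the runs of $\Pi_h$. Let $\check S_{b,\ell,h}$ be the orthogonal projection of $(Y_{i2})_i$ on this space.

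Finally project $(Y_{i3})_i$ on the span of all the vectors $\check S_{b,\ell,h}$. The estimator $\check S_n$ is the step function equal to the $i$th coordinate of the result on $]t_{i-1};t_i]$, the last value being kept up to $1$.

**Theorem 3.1** *For all $\beta\in[\beta_*;2]$ and $\gamma\in[1;\gamma^*]$,*
$$\sup_{\Xi(\beta,\gamma)}\mathbb E\|\check S_n-S\|_2^2\le Cn^{-2(1+\mu)/3}.$$

PROOF: Let $s=(S(t_i))_i$ and $|v|_N^2=N^{-1}\sum v_i^2$. If $\mathcal E$ is a random subspace independent of sample $j$, and $P_{\mathcal E}$ is the projection on it, Pythagoras' theorem and (5) give
$$\mathbb E|P_{\mathcal E}Y_{\cdot j}-s|_N^2\le\mathbb E\inf_{v\in\mathcal E}|v-s|_N^2+C(1+\mathbb E\dim\mathcal E)/n. \tag{7}$$
The last projection, a linear aggregation in the sense of [14], therefore costs at most $C(\ln n)^3/n$. This is negligible since $\mu\le\gamma^*/(2\gamma^*+3)<1/2$. As $S$ is Lipschitz, passing to the step function costs a constant factor and a term $Cn^{-2}$. It remains to bound the right side of (7) for one space $\mathcal E_{b,\ell,h}$.

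Take for $b,\ell,h$ the largest elements of $\mathcal D$ not exceeding
$$n^{-1/(2\alpha+1)},\qquad n^{-\mu/\gamma},\qquad n^{-(1-2\mu)/3}$$
respectively. From $\mu\le\mu_3$ we get $b\le\ell$ and $b^\alpha\le C\ell$. From $\mu\le\mu_1$ we get $\ell^{\alpha-2}\le C/h$.

Put $e_i=|\hat u_i-u(t_i)|$. By (5) and the Marcinkiewicz–Zygmund inequality, for each run $I$ of $\Pi_b$ and each $p\ge2$,
$$\big(\mathbb E\max_{i\in I}e_i^p\big)^{1/p}\le C_p\big(b^\alpha+(nb)^{-1/2}\big)\le C_p'b^\alpha. \tag{8}$$

*Dimension.* A run of $\Pi_\ell$ meets at most $C\ell/b$ runs of $\Pi_b$. By (8) with $p=2/\alpha_*$, the expected maximum of $e_i$ over it is at most $Cb^\alpha(\ell/b)^{1/p}\le C\ell^\alpha$. The oscillation of $\hat u$ on this run is at most $C\ell^\alpha+2\max e_i$. Hence the run contains on average at most $C\ell^{\alpha-1}$ cells, and
$$\mathbb E\dim\mathcal E_{b,\ell,h}\le C(\ell^{\alpha-2}+h^{-1})\le C/h. \tag{9}$$

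*Approximation.* Write $U_i=(t_i,S(t_i),u(t_i))$. In each cell $A$ choose an index $i_A$ minimizing $e_i$. Let $P_A(U)=\sum_{\mathbf a}c_{A,\mathbf a}U^{\mathbf a}$ be the Taylor polynomial of $F$ of degree $m_\gamma$ at $U_{i_A}$. Its coefficients are bounded by $C$ and depend on the data only through sample 1. For $i\in A$ we have $|U_i-U_{i_A}|_1\le C\ell+2e_i$, whence by (4)
$$|S'(t_i)-P_A(U_i)|\le C(\ell+e_i)^\gamma.$$

Set $\hat P_i=\sum_{\mathbf a}c_{A,\mathbf a}X_i^{\mathbf a}$ for $i\in A$. The factors of $X_i^{\mathbf a}$ are independent. So, given sample 1, the $\hat P_i$ are independent, with variances at most $C$ and means $P_A(U_i)+O(n^{-\alpha})$. Let $\nu_i$ be $\hat P_i$ minus this conditional mean. By (6),
$$S(t_i)=S(0)+\frac qn\sum_{l\le i}\hat P_l-\frac qn\sum_{l\le i}\nu_l+\frac qn\sum_{l\le i}R_l,\qquad|R_l|\le C\big((\ell+e_l)^\gamma+n^{-\alpha}\big).$$
The first two terms define a vector of $\mathcal E_{b,\ell,h}$. The third has second moment at most $C/n$.

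On each run $I$ of $\Pi_h$, replace the fourth term by its value at the first index of $I$. The vector so obtained belongs to $\mathcal E_{b,\ell,h}$. By the Cauchy–Schwarz inequality, the squared error at each index of $I$ is at most $(q/n)^2|I|\sum_{l\in I}R_l^2$. The average squared error is thus at most $Ch^2|R|_N^2$. By (8) and $\mu\le\mu_2$, we have $\mathbb ER_l^2\le Cn^{-2\mu}$.

Together with (9), this bounds the right side of (7) by $C(h^2n^{-2\mu}+(nh)^{-1})\le Cn^{-2(1+\mu)/3}$. $\square$

### 3.2 The absolute error at a point

Let $\mathcal B=\{2^{-j}n^{-1/5}:j\ge0\}\cap[n^{-1/3}/2;1]$. Its least element satisfies $h_{\min}<n^{-1/3}$. Put $\sigma(h)=(nh)^{-1/2}$ and note that $h^2\le\sigma(h)$ on $\mathcal B$. Let $t_{i_0}$ be a point $t_i$ nearest to $z_0$, and let $\langle\cdot\rangle_h$ denote the average over $I_h=\{i:|t_i-t_{i_0}|\le h\}$. Define
$$S_h^*=\langle Y_{i3}\rangle_h,\qquad\hat Q(h)=\langle W_{i1}W_{i2}\rangle_h-\langle W_{i1}\rangle_h\langle W_{i2}\rangle_h,$$
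and write $B(h)=|\mathbb ES_h^*-S(z_0)|$ and $\zeta(h)=S_h^*-\mathbb ES_h^*$. The variable $\zeta(h)$ is Gaussian with variance at most $qM\sigma^2(h)$.

The statistic $\hat Q(h)$ measures the dispersion of $u$ over the window, and lemma A.1 turns it into a bound on the bias. We use it to cap the bandwidth. Let $\bar h$ be the largest $h\in\mathcal B$ such that
$$h'^2\hat Q(h')\le\sigma^2(h')\qquad\text{for all }h'\in\mathcal B\text{ with }h_{\min}<h'\le h. \tag{10}$$
Below this cap we apply Lepskii's method, with thresholds as in [12] and a selection rule as in [8]. For $h\le\bar h$ in $\mathcal B$ set
$$\tau(h)=\sigma(h)\sqrt{2qM\ln(e\bar h/h)},\qquad\hat B(h)=\max_{h'\le h}\big(|S_h^*-S_{h'}^*|-\tau(h)-\tau(h')\big)_+.$$
Let $\hat h$ minimize $\hat B(h)+\tau(h)$ over $h\le\bar h$, and put $\hat S_n=S^*_{\hat h}$. This estimator uses neither $\beta$ nor $\kappa$.

**Theorem 3.2** *One has $\sup_{\kappa\in[0;1]}\mathcal R_{n,\kappa}(\hat S_n)\le C$.*

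PROOF: Fix a pair in $\Theta(\beta,\kappa)$. Put
$$h_\beta=n^{-1/(2\beta+1)},\qquad h_*=(\Lambda/n)^{1/(2\beta+1)},\qquad\psi=h_*^\beta=\sqrt\Lambda\,\sigma(h_*).$$

*The cap is not too small.* If $h\le ch_\beta$ with $c$ small, lemma A.1 gives $h^2\mathbb E\hat Q(h)\le\sigma^2(h)/2$. By Chebyshev's inequality, the inequality in (10) then fails at $h$ with probability at most $Cnh^5\le C(h/h_\beta)^5$. Summing over the grid, we get $\mathbb P(\bar h<h)\le C(h/h_\beta)^5$. This bound is trivial for $h>ch_\beta$. Therefore
$$\mathbb E\sigma(\bar h)\le\sigma(h_\beta)+\sum_{h\in\mathcal B,\ h<h_\beta}\sigma(h)\,\mathbb P(\bar h<2h)\le C\sigma(h_\beta)\le C\psi. \tag{11}$$

*An oracle inequality.* Let $B^*(h)=\max_{h'\le h}B(h')$ and $R=\max_{h\le\bar h}(|\zeta(h)|-\tau(h))_+$. Sample 3 is independent of $\bar h$, so the Gaussian tail bound yields
$$\mathbb E(R\mid\bar h)\le C\sum_{h\le\bar h}\sigma(h)\,h/\bar h\le C\sigma(\bar h).$$
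For every $h\le\bar h$ we have $\hat B(h)\le2B^*(h)+2R$ and
$$|S^*_{\hat h}-S_h^*|\le\hat B(\hat h)+\tau(\hat h)+\hat B(h)+\tau(h)\le2\hat B(h)+2\tau(h).$$
Hence
$$|\hat S_n-S(z_0)|\le5\min_{h\le\bar h}\big(B^*(h)+\tau(h)\big)+5R.$$
Let $Z$ be the variable of lemma A.1. In view of (11), it suffices to find a possibly random $h\le\bar h$ with $B^*(h)+\tau(h)\le C(Z\psi+\sigma(\bar h))$. Put $\varepsilon=\alpha_*/6$ and recall from the lemma that $B^*(h)\le Ch^\beta$.

*Case 1: $\bar h\le h_*$.* The choice $h=\bar h$ works.

*Case 2: $\bar h>h_*$, and either $\kappa<n^{-\varepsilon}$ or $\kappa\bar h\le h_*$.* Then $\ln(e\bar h/h_*)\le C\Lambda$, and the element $h$ of $\mathcal B\cap[h_*;2h_*[$ works.

*Case 3: $\kappa\ge n^{-\varepsilon}$ and $\kappa\bar h>h_*$.* Let $h'$ be the largest element of $\mathcal B$ not exceeding $\min(\bar h,2n^{2\varepsilon}h_*)$. Either $h'=\bar h$ or $h'\ge n^{2\varepsilon}h_*$. In both cases $\kappa h'\ge h_*>h_{\min}$, so the inequality in (10) holds at $h'$. Moreover
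$$\big(h'n^{-\alpha}/\sigma(h')\big)^2=n^{1-2\alpha}h'^3\le8\Lambda n^{6\varepsilon-4\alpha/3}\le C.$$
Take $h\in\mathcal B\cap[\kappa h';2\kappa h'[$. Then $h\le h'$, and lemma A.1 gives
$$B^*(h)\le C\kappa^{-1/2}Z\sigma(h')=CZ\sigma(\kappa h')\le CZ\psi.$$
If $h'=\bar h$, then $\tau(h)\le C\sigma(h_*)\sqrt{\ln(e/\kappa)}\le C\psi$. Otherwise $h\ge n^\varepsilon h_*$, and $\tau(h)\le C\sigma(h_*)n^{-\varepsilon/2}\sqrt{\ln n}\le C\psi$. $\square$

### 3.3 Confidence intervals

Suppose now that $\kappa\in\,]0;1]$ is known, and fix $\delta\in\,]0;1/4]$. An interval is *honest* if it contains $S(z_0)$ with probability at least $1-\delta$ for every pair in $\Theta(\beta_*,\kappa)$. Let $\tilde h\in\mathcal B$ minimize
$$\hat r(h)=h\hat Q(h)_+^{1/2}+hn^{-\alpha_*}+\sigma(h),$$
and let $\mathcal I_n$ be the interval with center $S^*_{\tilde h}$ and radius $C_1\hat r(\tilde h)/(\kappa\delta)$.

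**Theorem 3.3** *For a large enough constant $C_1$, the interval $\mathcal I_n$ is honest, and for all $\beta\in[\beta_*;2]$ its length satisfies*
$$\sup_{\Theta(\beta,\kappa)}\mathbb E|\mathcal I_n|\le\frac C{\kappa\delta}\big(n^{-\beta/(2\beta+1)}+n^{-\beta_*/3}\big).$$

PROOF: On $\Theta(\beta_*,\kappa)$, lemma A.1 with $h=h'=\tilde h$ gives $\kappa B(\tilde h)\le CZ\hat r(\tilde h)$. Since $\tilde h$ is independent of sample 3, $\mathbb E(|\zeta(\tilde h)|/\sigma(\tilde h))\le C$. Thus
$$\mathbb E\big(|S^*_{\tilde h}-S(z_0)|/\hat r(\tilde h)\big)\le C/\kappa,$$
and honesty follows from Markov's inequality.

On $\Theta(\beta,\kappa)$, the same lemma gives $\mathbb E\hat Q(h)_+\le C(h^{2\alpha}+\sigma(h))$. As $h^2\le\sigma(h)$, we obtain
$$\mathbb E\hat r(\tilde h)\le C\min_{h\in\mathcal B}\big(h^\beta+hn^{-\alpha_*}+\sigma(h)\big).$$
Choose $h\in\mathcal B$ within a factor 2 of $\min(n^{-1/(2\beta+1)},n^{-(1-2\alpha_*)/3})$. $\square$

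## 4 Lower bounds

Throughout this section $V$ is a smooth function with compact support in $]0;1[$, with $0\le V\le1$ and $V(1/2)=1$. All the pairs used below come from local functionals $g^2(x,S)=G(x,S'(x))$.

**Theorem 4.1** *Fix $\beta\in\,]1;2]$ and $\gamma\ge1$. Let $L_n=(\ln n)^{2\gamma/3}$ if $\mu_3<\min(\mu_1,\mu_2)$, and $L_n=1$ otherwise. Then*
$$\liminf_{n\to\infty}\ L_n\,n^{2(1+\mu)/3}\inf_{\tilde S}\sup_{\Xi(\beta,\gamma)}\mathbb E\|\tilde S-S\|_2^2>0.$$

The inequality $\mu_3<\mu_1$ reads $\alpha(2\gamma+4-3\alpha)<1$, and $\mu_3<\mu_2$ reads $\gamma<2\alpha+1$. So $L_n=1$ whenever $\beta\ge6/5$ or $\gamma\ge7/5$. We do not know the exact logarithmic factor in the remaining case.

PROOF: Here constants may depend on $\beta$ and $\gamma$. Each $\mu_j$ corresponds to one way of changing the slope by an amount $a$ which the variances do not reveal. Lemma A.3 then gives the lower bound $c(a/n)^{2/3}$. We use the $j$th construction only when $\mu=\mu_j$. Since $\mu<1/2$, the width $h\asymp(na^2)^{-1/3}$ tends to zero.

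*1. The link is unknown ($\mu=\mu_1$).* Put
$$\ell=n^{-1/(2\gamma+6-3\alpha)},\qquad a=\ell^\gamma,\qquad h=\ell^{2-\alpha}/10,\qquad u(x)=1+\ell^\alpha\operatorname{dist}(x/\ell,2\mathbb Z).$$
In the middle half of each interval $[2i\ell;(2i+1)\ell]\subset[0;1]$, place $\lfloor\ell/(2h)\rfloor$ consecutive intervals $\Delta=[x_\Delta;x_\Delta+h]$, and write $i_\Delta=i$. There are at least $c/h$ of them in all. Let $\chi$ be smooth, with compact support in $]0;1[$, and equal to 1 on $[1/4;3/4]$. For $\omega_\Delta\in\{0,1\}$ set
$$f_\omega(x,w)=ca\sum_\Delta\omega_\Delta\,\chi\Big(\frac x\ell-2i_\Delta\Big)\,V'\Big(\frac{10(w-u(x_\Delta))}\ell\Big).$$
The terms have disjoint supports, and their derivatives of order $j$ are $O(\ell^{\gamma-j})$. For $c$ small, lemma A.2 therefore applies to $(u,f_\omega)$. On $[2i\ell;(2i+1)\ell]$ the function $u$ is affine with slope $\ell^{\alpha-1}$, so the regression function given by that lemma is
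$$S_\omega(x)=\int_0^x(u(t)-1)\,dt+cah\sum_\Delta\omega_\Delta V\Big(\frac{x-x_\Delta}h\Big).$$
The variance does not depend on $\omega$, and $na^2h^3=10^{-3}$. Lemma A.3 applies with $a=n^{-\mu_1}$.

*2. The variance is seen only on the design ($\mu=\mu_2$).* Let $a=n^{-\alpha}/8$ and let $h\asymp(na^2)^{-1/3}$ be a multiple of $1/n$. For $1\le j\le1/(2h)$, let $\epsilon_j$ equal $1$ on the first half of $[2(j-1)h;2jh]$, $-1$ on its second half and $0$ elsewhere. Set
$$\phi_j(x)=2a\int_0^x\epsilon_j(t)\sin^2(\pi nt)\,dt,\qquad S_\omega=\sum_j\omega_j\phi_j,\qquad u_\omega=1+S_\omega'. \tag{12}$$
Then $|u_\omega(x)-u_\omega(t)|\le2\pi a\min(1,n|x-t|)\le|x-t|^\alpha$, so lemma A.2 applies with $f=0$. At the design points $u_\omega=1$, whatever $\omega$ is. Each $\phi_j$ is within $a/n$ of a triangular function of height $ah$. Lemma A.3 applies again.

*3. The variance oscillates below its resolution level ($\mu=\mu_3$).* Let $b$ be the largest power of $1/2$ not exceeding $n^{-1/(2\alpha+1)}$. Put
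$$\varrho=b^\alpha,\qquad D=\lceil\ln n\rceil,\qquad d=\frac\varrho{12D},\qquad a=cd^\gamma,\qquad f(x,w)=3a\cos\frac{\pi(w-1)}d.$$
Let $T$ be the piecewise linear function with values $0,1,1,0,-1,-1,0$ at $0,\frac16,\dots,1$. Given integers $K_i\in\{1,\dots,D+1\}$, define
$$u(x)=1+K_i\,d\,T(x/b-i),\qquad x\in[ib;(i+1)b].$$
As $K_id\le\varrho/6$, we have $|u(x)-u(t)|\le\varrho\min(1,|x-t|/b)\le|x-t|^\alpha$. For $c$ small, lemma A.2 provides a pair $(S,u)\in\Xi(\beta,\gamma)$.

We have $\int_0^1T=0$. For an integer $K\ge1$ we also have $\int_0^1\cos(\pi KT)=(-1)^K/3$, because the sloping parts of $T$ contribute zero. Hence
$$S((i+1)b)-S(ib)=(-1)^{K_i}ab. \tag{13}$$

We hide the parity of $K_i$ by matching moments, an idea from [11]. Let $K-1$ be binomial with parameters $D$ and $1/2$, and let $\pi_\pm$ be the law of $K$ given $(-1)^K=\pm1$. These two laws have the same moments up to order $D-1$, since $\sum_j(-1)^j\binom DjP(j)=0$ for every polynomial $P$ of degree less than $D$.

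Let $h\asymp(na^2)^{-1/3}$ be a power of $1/2$. Then $h/b\to\infty$, because $b\le n^{-1/3}$ and $a\to0$. For $\omega\in\{0,1\}^{1/(2h)}$, let $S_\omega$ be, on $[2(j-1)h;2jh]$, the symmetric triangular function which vanishes at both ends and has signed height $(2\omega_j-1)ah$. Draw the $K_i$ independently, from $\pi_+$ where $S_\omega$ increases and from $\pi_-$ where it decreases. Let $\mathbb P_\omega$ be the resulting mixture law of the data.

By (13), $S=S_\omega$ at the multiples of $b$, so $\|S-S_\omega\|\le Cb\varrho$. We now modify $\mathbb P_\omega$ in two steps.

First replace the mean $S$ by $S_\omega$. Given the $K_i$, the Kullback–Leibler divergence is at most $Cnb^2\varrho^2\le Cb\to0$. The observations in different intervals $]ib;(i+1)b]$ are now independent.

Next draw every $K_i$ from $\pi_+$. Each interval contains at most $2nb\le2\varrho^{-2}$ design points. By lemma A.4, the change in total variation is at most $Cb^{-1}6^{-D}\to0$.

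After these steps the law of $u$ does not depend on $\omega$. Lemma A.3 thus gives $\max_\omega\mathbb E_\omega\|\tilde S-S_\omega\|_2^2\ge c(a/n)^{2/3}$. Since $\|S-S_\omega\|_2^2=o(1/n)$, the same bound holds for the estimation of $S$, with a smaller $c$. Finally $a\asymp n^{-\mu_3}(\ln n)^{-\gamma}$. $\square$

At a given point the power of $n$ does not improve, and the price $\Lambda$ in theorem 3.2 is necessary.

**Theorem 4.2** *Every estimator $\tilde S$ of $S(z_0)$ satisfies:*

*(i) $\sup_{\Theta(\beta,1)}\mathbb E|\tilde S-S(z_0)|\ge cn^{-\beta/(2\beta+1)}$ for all $\beta\in[\beta_*;2]$;*

*(ii) $\mathcal R_{n,\kappa}(\tilde S)\ge c$ for all $\kappa\in[0;1]$.*

PROOF: Let $\lambda\in[1;\ln n]$, $\theta\in\,]0;1/2]$, $h=(\lambda/n)^{1/(2\beta+1)}$ and
$$S_1(x)=c_0h^\beta V\Big(\frac12+\frac{x-z_0}h\Big),\qquad S_0=\theta S_1,\qquad u=1+2S_0'=1+2\theta S_1'.$$
For $c_0$ small we have $u\ge1/2$, $(S_0,u)\in\Theta(\beta,1)$ and $(S_1,u)\in\Theta(\beta,2\theta)$. The corresponding laws $\mathbb P_0,\mathbb P_1$ have the same variances, and
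$$S_1(z_0)-S_0(z_0)\ge c_0h^\beta/2,\qquad\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le\exp(Cc_0^2\lambda). \tag{14}$$

For (i), take $\lambda=1$ and $\theta=1/2$. For $c_0$ small the total variation distance is at most $1/4$, and the usual two-point argument applies.

For (ii), take $\beta=\beta_*$, $\lambda=\Lambda$ and $\theta=\max(\kappa,1/n)/2\le2e^{-\Lambda}$. Put $\beta'=\beta+(2-\beta)\Lambda/\ln n\le2$. Since $h\ge n^{-1/3}$, the $(\beta'-1)$-Hölder constant of $S_0'$ is at most
$$Cc_0\theta h^{\beta-\beta'}\le Cc_0e^{-\Lambda}e^{\Lambda/3}.$$
Hence $(S_0,u)\in\Theta(\beta',\kappa)$ for $c_0$ small, while $(S_1,u)\in\Theta(\beta,\kappa)$. With $c_1=(2-\beta_*)/50$ we also have
$$(\Lambda/n)^{\beta'/(2\beta'+1)}\le h^\beta(\Lambda/n)^{(\beta'-\beta)/25}\le h^\beta e^{-c_1\Lambda}.$$

We conclude as in [10] and [1]. Let $r=4\mathcal R_{n,\kappa}(\tilde S)/c_0$ and $A=\{|\tilde S-S_0(z_0)|\ge c_0h^\beta/4\}$. Markov's inequality gives $\mathbb P_0(A)\le re^{-c_1\Lambda}$ and $\mathbb P_1(A^c)\le r$. If $c_0$ is so small that $Cc_0^2\le c_1$ in (14), the Cauchy–Schwarz inequality gives $\mathbb P_1(A)\le\sqrt r$. Thus $r+\sqrt r\ge1$, and so $r\ge1/4$. $\square$

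**Theorem 4.3** *Let $\kappa\in\,]0;1]$ and $\delta\in\,]0;1/4]$. For every honest interval $\mathcal I$ and every $\beta\in[\beta_*;2]$,*
$$\sup_{\Theta(\beta,\kappa)}\mathbb E|\mathcal I|\ge c\big(n^{-\beta/(2\beta+1)}+n^{-\beta_*/3}\big).$$
*Consequently, for fixed $\kappa$ and $\delta$, honest intervals with expected length $O(n^{-\beta/(2\beta+1)})$ on $\Theta(\beta,\kappa)$ for all $\beta\in[\beta_*;2]$ exist if and only if $\beta_*\ge6/5$.*

PROOF: Take two pairs of $\Theta(\beta_*,\kappa)$ whose laws are within $1/4$ in total variation. Under either law, $\mathcal I$ contains both values of $S(z_0)$ with probability at least $1-2\delta-1/4\ge1/4$. The pairs used for theorem 4.2(i) give the first term.

The second term matters only if $\beta_*<6/5$. Take $a=n^{-\alpha_*}/8$ and a multiple $h\sim c_0(na^2)^{-1/3}$ of $1/n$; then $h\to0$. Let $\phi$ be a function $\phi_j$ of (12), translated so that its apex is a design point nearest to $z_0$. Compare $(0,1)\in\Theta(\beta,1)$ with $(\phi,1+\phi')\in\Theta(\beta_*,1)$. The variances agree on the design, so the Kullback–Leibler divergence is at most $Cc_0^3$. For $c_0$ small the total variation distance is at most $1/4$, while $\phi(z_0)\ge ah/2\ge cn^{-\beta_*/3}$.

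The last assertion follows from this bound at $\beta=2$ and from theorem 3.3. $\square$

## A Appendix

**Lemma A.1** *Let $(S,u)\in\Theta(\beta,\kappa)$. For all $h\in\mathcal B$,*
$$B(h)\le Ch^\beta,\qquad|\mathbb E\hat Q(h)|\le Ch^{2\alpha},\qquad\operatorname{Var}\hat Q(h)\le C\sigma^2(h).$$
*There is a random variable $Z\ge1$ with $\mathbb EZ\le C$ such that, for all $h\le h'$ in $\mathcal B$,*
$$\kappa B(h)\le C\sqrt{h/h'}\,\Big(h'\hat Q(h')_+^{1/2}+h'n^{-\alpha}+Z\sigma(h')\Big).$$

PROOF: Let $Q(h)$ and $v^2(h)$ be the empirical variances of $(u(t_i))_{i\in I_h}$ and $(S'(t_i))_{i\in I_h}$. Each is half the average of the squared pairwise differences. So (3) and Minkowski's inequality give
$$v(h)+Q(h)^{1/2}\le Ch^\alpha,\qquad\kappa v(h)\le Q(h)^{1/2}+Ch. \tag{15}$$
Let $p=\langle S'(t_i)\rangle_h$. By (6), for $i\in I_h$,
$$|S(t_i)-S(t_{i_0})-p(t_i-t_{i_0})|\le\frac qn\sum_{l\in I_h}|S'(t_l)-p|+Chn^{-\alpha}.$$
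The linear term averages to zero over $I_h$. Hence
$$B(h)\le C\big(hv(h)+hn^{-\alpha}+1/n\big)\le Ch^\beta.$$
Since $|I_h|v^2(h)\le|I_{h'}|v^2(h')$ and $|I_h|\asymp nh$, we also obtain
$$B(h)\le C\sqrt{h/h'}\,\big(h'v(h')+h'n^{-\alpha}+\sigma(h')\big). \tag{16}$$

Samples 1 and 2 being independent, $\mathbb E\hat Q(h)$ is the empirical covariance of $(\mathbb EW_{i1})$ and $(\mathbb EW_{i2})$ over $I_h$. By (5),
$$|\mathbb E\hat Q(h)-Q(h)|\le C\big(n^{-\alpha}Q(h)^{1/2}+n^{-2\alpha}\big)\le Q(h)/2+Cn^{-2\alpha}. \tag{17}$$
This proves the bound on $|\mathbb E\hat Q(h)|$. The variance bound follows from independence and the bounded moments.

Put $\eta(h)=\hat Q(h)-\mathbb E\hat Q(h)$ and $Z=1+\max_{h\in\mathcal B}h|\eta(h)|^{1/2}/\sigma(h)$. Then
$$\mathbb E(Z-1)^2\le C\sum_{h\in\mathcal B}(nh^5)^{1/2}\le C.$$
By (17), $Q(h')\le2\hat Q(h')_++2|\eta(h')|+Cn^{-2\alpha}$. Insert this in (15) and then in (16), using $h'^2\le\sigma(h')$. $\square$

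**Lemma A.2** *Suppose that $\|u-1\|\le1/2$ and $|u(x)-u(t)|\le|x-t|^\alpha$ for all $x,t$, and that $(x,s,w)\mapsto4Mf(x,w)$ belongs to $\mathcal F(\gamma)$. Set*
$$S(x)=\int_0^x\big(u(t)-1+f(t,u(t))\big)\,dt.$$
*Then $(S,u)\in\Xi(\beta,\gamma)$. If $f=0$, then also $(S,u)\in\Theta(\beta,1)$.*

PROOF: The function $F(x,s,w)=w-1+f(x,w)$ belongs to $\mathcal F(\gamma)$ and satisfies (4). We have $\|S\|\le\|S'\|\le3/4$. As $f$ is Lipschitz with constant $1/4$,
$$\big|(S'(x)-S'(t))-(u(x)-u(t))\big|\le\tfrac14\big(|x-t|+|u(x)-u(t)|\big).$$
This gives $S\in\mathcal H(\beta)$ and the right inequality of (3). If $f=0$, then $u=1+S'$ and the left inequality holds with $\kappa=1$. $\square$

The next lemma is a form of Assouad's lemma (see [17, chapter 2]).

**Lemma A.3** *Let $na^2h^3\asymp1$ and $nh\ge1$. Let $\phi_1,\dots,\phi_J$, with $J\ge c/h$, be supported in non-overlapping intervals of length at most $2h$, with $\|\phi_j\|\le Cah$ and $\|\phi_j\|_2^2\ge ca^2h^3$. For a fixed function $S^0$ and $\omega\in\{0,1\}^J$, put $S_\omega=S^0+\sum\omega_j\phi_j$. Let $\bar{\mathbb P}_\omega$ be the law of $(S_\omega(x_k)+\sqrt{u_k}\,\xi_k)_k$, where the $u_k\ge1/2$ may be random, are independent of the $\xi_k$, and have a joint law not depending on $\omega$. Suppose that $\mathbb P_\omega$ is within $o(1)$ of $\bar{\mathbb P}_\omega$ in total variation, uniformly in $\omega$. Then, for some $c'>0$ and all large $n$,*
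$$\inf_{\tilde S}\max_\omega\mathbb E_\omega\|\tilde S-S_\omega\|_2^2\ge c'(a/n)^{2/3}.$$

PROOF: Let $\omega,\omega'$ differ in one coordinate. Given $(u_k)$, the Kullback–Leibler divergence between the two Gaussian laws is at most $Cnh(ah)^2\le C$. Their total variation distance is then at most $1-\frac12e^{-C}$ (see [17, lemma 2.6]). By convexity the same holds for $\bar{\mathbb P}_\omega$ and $\bar{\mathbb P}_{\omega'}$. So the distance between $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ stays bounded away from 1.

Let $\tilde\omega_j\in\{0,1\}$ minimize the $L_2$ distance between $\tilde S$ and $S^0+\tilde\omega_j\phi_j$ on the $j$th interval. Then
$$\|\tilde S-S_\omega\|_2^2\ge\tfrac14\sum_j\|\phi_j\|_2^2\,\mathbb I_{\{\tilde\omega_j\ne\omega_j\}}.$$
For uniformly distributed $\omega$, each event $\{\tilde\omega_j\ne\omega_j\}$ has probability bounded away from zero. The average risk is therefore at least a constant times $a^2h^2\asymp(a/n)^{2/3}$. $\square$

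**Lemma A.4** *Let $0<\varrho\le1/2$, $L\varrho^2\le2$ and $T_1,\dots,T_L\in[-1;1]$. Let $p_\theta$ be the density of $\bigotimes_{k\le L}\mathcal N(0,1+\theta T_k)$. If two probability measures $\pi,\pi'$ on $[0;\varrho/6]$ have the same moments up to order $D-1$, then*
$$\Big\|\int p_\theta\,(\pi-\pi')(d\theta)\Big\|_{L_1}\le3e^26^{-D}.$$

PROOF: For each $y$, the function $\theta\mapsto p_\theta(y)$ is analytic in the complex unit disc. For $|\theta|\le\varrho$ and $w_k=1+\theta T_k$, we have $\operatorname{Re}w_k\ge1/2$ and
$$\int|p_\theta(y)|\,dy=\prod_k\Big(\frac{|w_k|}{\operatorname{Re}w_k}\Big)^{1/2}\le(1+4\varrho^2)^{L/4}\le e^2.$$
By Cauchy's formula, $p_\theta=\sum_j\theta^jp^{(j)}$ with $\|p^{(j)}\|_{L_1}\le e^2\varrho^{-j}$. The terms with $j<D$ vanish on integration against $\pi-\pi'$. The others contribute at most $2e^2\sum_{j\ge D}6^{-j}$. $\square$
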